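# Learning Parities versus Pseudorandom Generators in Almost Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a standard assumption yields a pseudorandom generator (PRG) with linear stretch in $\mathsf{NC}^0$ has been open since the work of Applebaum, Ishai, and Kushilevitz (SIAM Journal on Computing, 2006). The known constructions start from problems that are already local, and so does the learning-theoretic characterization of Hirahara and Nanashima (ITCS 2023). From ordinary learning parity with noise (LPN) in dimension $\kappa$, the best locality known to us at seed length $n$ is about $\kappa/\log n$.

In this paper, we reduce this locality exponentially. For any constant noise rate, we obtain the following collections of PRGs.

- If LPN is subexponentially hard, there is a linear-stretch PRG with locality $O(\log\log n)$. The previous bound was $(\log n)^{\Theta(1)}$.
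- If LPN is only polynomially hard, there is a linear-stretch PRG with locality $2^{O((\log\log n)^2)}$. The previous bound was $n^{\Theta(1)}$.
- Under these two assumptions, there are PRGs in $\mathsf{NC}^0$ that add $\Omega(n/\log\log n)$ and $\Omega(n/\log n)$ bits to the seed, respectively.

The results follow from a reduction of noisy linear equations in dimension $\kappa$ to an overdetermined system with $O(\log\kappa)$ variables per equation. The reduction works over every modulus and leaves the noise unchanged. It also shows that strongly refuting semirandom $O(\log\log n)$-XOR is hard under subexponential LPN. We do not achieve constant locality and linear stretch simultaneously.

# 1 Introduction

Hard learning problems give pseudorandom generators [BFKL94], and simpler learning problems give more parallel generators. Hirahara and Nanashima [HN22] made this correspondence exact for $\mathsf{NC}^0$. They proved that collections of polynomial-stretch PRGs in $\mathsf{NC}^0$ exist if and only if certain concept classes are hard to learn from *sparse* examples. They left open whether such generators follow from the usual problems of learning linear functions with noise, whose examples are dense.

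The gap between dense and sparse examples is already an obstacle at linear stretch. In this work, we ask how sparse a hard learning problem can be if its hardness must follow from ordinary LPN. The question has two motivations.

**The cryptographic side.** Randomized encodings give PRGs in $\mathsf{NC}^0$ under nearly every standard assumption, but only with sublinear stretch [AIK06]. Linear stretch matters because it permits cryptography with constant computational overhead [IKOS08]. It is known from sparse LPN [Ale03; AIK08], from Goldreich's function [Gol11; App13; AK19], and from exponentially hard regular local one-way functions [App17]. Each of these assumptions concerns a local problem.

**The learning side.** A dense example in dimension $\kappa$ contains $\kappa$ random bits. An example with $w$ ones among $n$ coordinates contains at most $w\log n$. A reduction that encodes each dense example as one sparse example therefore needs
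$$w\ \ge\ \kappa/\log n. \tag{1}$$
Table lookup meets this bound up to a constant factor. We show that a reduction that embeds many dense instances in one sparse instance can have $w=O(\log(\kappa/\log n))$.

## 1.1 Our Hardness Assumption

We use decisional LPN with a uniformly random matrix and an arbitrary constant noise rate $\eta\in(0,1/2)$. It is *$T$-hard* if, for all large $\kappa$, circuits of size $T(\kappa)$ with at most $T(\kappa)$ samples in dimension $\kappa$ have advantage at most $1/T(\kappa)$. We consider three strengths.

- *Polynomial hardness:* $T=\kappa^c$ for every constant $c$.
- *Subexponential hardness:* $T=2^{\kappa^{c}}$ for some constant $c>0$.
- *Near-exponential hardness:* $T=2^{c\kappa/\log\kappa}$ for some constant $c>0$. This is the most that the algorithm of [BKW03] allows.

As in [HN22], our generators form a *collection*: the circuit depends on a public index. Our index is a uniformly random string.

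## 1.2 Our Results

The *locality* of a function is the largest number of input bits on which one output bit depends.

**Theorem 1** (informal)**.** *If LPN is hard, then there is a collection of PRGs from $n$ to $(1+\Omega(1))n$ bits with the following locality.*

| Hardness of LPN | Locality from table lookup | Our locality |
|---|---|---|
| polynomial | $n^{\Theta(1)}$ | $2^{O((\log\log n)^2)}$ |
| subexponential | $(\log n)^{\Theta(1)}$ | $O(\log\log n)$ |
| near-exponential | $\omega(\log\log n)$ | $O(\log\log\log n)$ |

Each output bit is a parity of seed bits plus a function of constantly many seed bits. Under subexponential hardness, the generator thus has depth $O(\log\log\log n)$ with bounded fan-in gates.

**On constant locality.** The same construction gives a generator in $\mathsf{NC}^0$ with slightly sublinear stretch.

**Theorem 2** (informal)**.** *If LPN is hard, then there is a collection of PRGs in $\mathsf{NC}^0$ from $n$ to $n+\Omega(n/d)$ bits. Here $d$ is $\log n$, $\log\log n$, or $\log\log\log n$ under polynomial, subexponential, or near-exponential hardness, respectively.*

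For comparison, the generic compiler of [AIK06] adds $n^{1-\Omega(1)}$ bits under polynomial hardness and $n/(\log n)^{\Theta(1)}$ bits under subexponential hardness.

**On learning from sparse examples.** Both generators rest on the following hardness result.

**Theorem 3** (informal)**.** *Suppose that LPN with noise rate $\eta$ is subexponentially hard. For every constant $\Delta$, there is a samplable system of $\Delta n$ parities on $n$ variables, each of $O(\log\log n)$ variables, whose $\eta$-noisy values at a random assignment are pseudorandom. Consequently, semirandom XOR instances of this arity and density are hard to refute strongly.*

This is an analogue of Feige's hypothesis [Fei02] for a structured hypergraph of slowly growing arity. The underlying meta-theorem (Theorem 4) holds over every $\mathbb Z_q$ and for every noise distribution, so it also applies to learning with errors [Reg09].

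**On what remains open.** Our results do not give linear stretch in $\mathsf{NC}^0$, and hence do not give the polynomial-stretch generators characterized in [HN22]. They also do not imply hardness for uniformly random sparse matrices.

## 1.3 Related Work

The closest earlier reduction is due to Bangachev, Bresler, Tiegel, and Vaikuntanathan [BBTV25]. They reduce dense noisy linear equations to equations with uniformly random sparse supports. Their result allows many more equations than ours, but its sparsity obeys (1).

Applebaum, Ishai, and Kushilevitz [AIK08] turn sparse LPN into a linear-stretch PRG by sampling the noise locally and recycling the unused randomness. We follow their template. Applebaum, Bui, Couteau, and Melissaris [ABCM25] obtain polynomial stretch from sparse LPN when the seed need not be uniform. Both works assume hardness for sparse matrices, which we derive from the dense problem.

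The hardness of LPN over fast or sparse codes is usually conjectured from their combinatorial properties [DI14; BIR26]. Błasiok, Lou, Rosen, and Sudan [BLRS26] showed that expansion alone does not suffice at polylogarithmic arity, which makes a reduction desirable.

Our main identity is inspired by rectangular matrix multiplication, particularly Schönhage's identity [Sch81] and Coppersmith's algorithm [Cop82]. We take from Alman and Vassilevska Williams [AV26] the idea of writing each output of such an algorithm as a few individual products plus shared partial sums. Our proofs use no theorem from these works. Fast multiplication bounds circuit size, so it is an alternative route to a weaker form of Theorem 2, but a size bound does not by itself bound locality. We also use table lookup [ADKF70], Yates's recurrence [Yat37], expander codes [SS96], and the randomized encoding of sums [AIK06].

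# 2 Techniques

## 2.1 Proof Techniques for Theorem 3

We construct a tall sparse matrix whose rows are divided into blocks. For each block, the column span contains a random dense code on that block, extended by zero on all other rows. LPN then lets us replace the blocks by random bits one at a time.

The dense codes of different blocks are built from the *same* random bits, arranged differently. Each step of the hybrid argument needs only one of them to be uniform. This reuse is how we avoid (1).

### Doubling the Dimension

Give each vertex $v$ of the hypercube $\{0,1\}^L$ a public random label $f(v)\in\mathbb F_2^r$ and a variable $u(v)$. Give each edge $\sigma$ a table of variables $w(\sigma,a)$, where $a\in\mathbb F_2^r$. The row of the edge $\sigma=\{v,v'\}$ is
$$w\big(\sigma,f(v)+f(v')\big)+u(v)+u(v').$$

Fix a direction $j$ and secrets $y_0,y_1\in\mathbb F_2^r$, and set $u(v)=\langle f(v),y_{v_j}\rangle$.

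- If $\sigma$ lies in the half-cube $v_j=c$, set $w(\sigma,a)=\langle a,y_c\rangle$. Its row becomes zero.
- If $\sigma$ has direction $j$, set $w(\sigma,\cdot)=0$. Its row becomes $\langle f(v),y_0\rangle+\langle f(v'),y_1\rangle$, where $v_j=0$ and $v'_j=1$.

The edges of direction $j$ form a perfect matching, so their rows are independent dense equations in dimension $2r$.

There are $L/2$ edges per vertex, so the variables $u$ are few. To make the tables affordable, we repeat the construction in many layers. Each layer has its own $f$ and $u$, and all layers share $w$.

### Faces of Higher Dimension

We next replace edges by $d$-dimensional faces. Inclusion–exclusion cancels every row except those parallel to a chosen set of $d$ directions. A surviving row has one independent label for each of its $2^d$ vertices, so the embedded dimension is $r2^d$.

The inclusion–exclusion sum has $3^d$ terms, but all except one can be grouped by facet. A face has only $2d$ facets, so each row needs $2d+1$ variables.

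## 2.2 Proof Ideas for Theorems 1 and 2

The generator outputs a noisy codeword of the sparse code, together with the randomness left over from sampling the noise. For Theorem 2, we compute the codeword with $O(d)$ XOR gates per row and mask every gate with a fresh seed bit. This preserves the additive stretch and makes the locality constant.

### Organization of the Paper

Section 3 fixes notation. Section 4 proves the meta-theorem and Theorem 3. Sections 5 and 6 prove Theorems 1 and 2, respectively.

# 3 Preliminaries

Logarithms are to base 2, and $H$ is the binary entropy function. We write $U_t$ for the uniform distribution on $\{0,1\}^t$ and $\mathrm{Ber}_\eta$ for the Bernoulli distribution. Adversaries are nonuniform circuits. A reduction may therefore sample from any fixed distribution, since its random choices can be fixed by averaging.

## 3.1 Faces of the Hypercube

A *face* of $\{0,1\}^L$ is a string $\sigma\in\{0,1,*\}^L$, identified with the set of vertices that match it. Let $\mathrm{st}(\sigma)\subseteq[L]$ be the set of positions of its stars, and let $\dim\sigma=|\mathrm{st}(\sigma)|$. For $Q\subseteq[L]$, let $\sigma_Q$ be the restriction of the string to $Q$.

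Let $\Sigma_j$ be the set of faces of dimension $j$. Since $|\Sigma_j|=\binom Lj2^{L-j}$, we have
$$\frac{|\Sigma_{j-1}|}{|\Sigma_j|}=\frac{2j}{L-j+1}. \tag{2}$$

For $f\colon\{0,1\}^L\to\mathbb Z_q^r$, put $f[\tau]=\sum_{v\in\tau}f(v)$.

For a function $c$ from faces to $\mathbb Z_q$ and $0\le i\le\dim\varphi$, let $c^{\downarrow}(\varphi,i)$ be the sum of $c(\tau)$ over the $3^i$ faces $\tau$ obtained by replacing each of the $i$ rightmost stars of $\varphi$ by $0$, $1$, or $*$.

## 3.2 Learning with Noise

**Definition 1.** *Let $\chi$ be a distribution on $\mathbb Z_q$. The problem $\mathrm{LPN}_{q,\chi}$ in dimension $\kappa$ with $M$ samples is to distinguish $(A,Ay+e)$ from $(A,t)$. Here $A\in\mathbb Z_q^{M\times\kappa}$, $y\in\mathbb Z_q^\kappa$, and $t\in\mathbb Z_q^M$ are uniform, and $e\leftarrow\chi^M$. We write $\mathrm{LPN}_\eta$ when $q=2$ and $\chi=\mathrm{Ber}_\eta$.*

**Definition 2** (secure dimension)**.** *A function $\kappa(n)$, computable in time $\mathrm{poly}(n)$, is a secure dimension for $\eta$ if the following holds for every polynomial $p$ and all large $n$. Circuits of size $p(n)$ have advantage at most $1/p(n)$ against $\mathrm{LPN}_\eta$ in dimension $\kappa(n)$ with at most $p(n)$ samples.*

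Adding independent noise turns $\mathrm{LPN}_\eta$ into $\mathrm{LPN}_{\eta'}$ for any $\eta'\in[\eta,1/2)$. When constructing generators, we may thus assume that $\eta$ is a dyadic rational.

## 3.3 Pseudorandom Generators

**Definition 3.** *A collection of PRGs is a family $G_{n,z}\colon\{0,1\}^n\to\{0,1\}^{\ell(n)}$, where $\ell(n)>n$ and $z\in\{0,1\}^{\mathrm{poly}(n)}$, with two properties. A circuit for $G_{n,z}$ is computable from $(1^n,z)$ in polynomial time. For uniform $z$, every polynomial-size circuit family has negligible advantage in distinguishing $(z,G_{n,z}(U_n))$ from $(z,U_{\ell(n)})$.*

We call $\ell(n)-n$ the *additive stretch*. The only external construction we need is the following.

**Fact 1** ([SS96])**.** *For every $\theta>0$, there are constants $\delta,c_0>0$ such that, for all large $N$, one can construct in polynomial time a matrix $P\in\mathbb F_2^{N\times N'}$ with $N'\le\theta N$ and at most $c_0$ ones per row, in which any set of at most $\delta N$ rows is linearly independent.*

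The matrix $P$ is the transposed parity-check matrix of an explicit expander code of sufficiently high rate. Arbitrary lengths $N$ are obtained by deleting rows from the next available length.

# 4 Dense Examples vs. Sparse Examples

In this section, we prove the meta-theorem and derive Theorem 3.

**Theorem 4** (meta-theorem)**.** *Let $q\ge2$ and $\kappa,\Delta,r,d,k$ be positive integers with $r2^d\ge\kappa$ and $k\le d$. Put*
$$\lambda=\left\lceil(4\Delta d)^{1/k}\right\rceil,\qquad L=(2\lambda+1)d.$$
*For every $m\ge8\Delta q^r3^L$, there are $0/1$ matrices $S_f$, indexed by strings $f$ over $\mathbb Z_q$ of length $\mathrm{poly}(m)$ and computable from $f$ in time $\mathrm{poly}(m)$, such that the following hold.*

1. *$S_f$ has $m$ rows and at most $m/\Delta$ columns.*
2. *Every row has at most $(2d+1)^k$ ones, and exactly $2d+1$ if $k=1$.*
3. *Let $\chi$ be any distribution on $\mathbb Z_q$. Suppose that a circuit of size $s$ distinguishes $(f,S_fx+e)$ from $(f,t)$ with advantage $\alpha$, where $f,x,t$ are uniform over $\mathbb Z_q$ and $e\leftarrow\chi^m$. Then a circuit of size $s+\mathrm{poly}(m)$ has advantage at least $\alpha/m$ against $\mathrm{LPN}_{q,\chi}$ in dimension $\kappa$ with at most $2m$ samples.*

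The main case is $k=1$. A larger $k$ makes the rows denser and the matrix smaller, which we need under polynomial hardness.

## 4.1 The Sparse Matrix

Let $B=\lceil m/|\Sigma_d|\rceil$ be the number of *layers*. Since $|\Sigma_d|\le3^L$, we have
$$B\ge8\Delta q^r\qquad\text{and}\qquad m\le B|\Sigma_d|\le2m. \tag{3}$$
The index is a tuple $f=(f_1,\dots,f_B)$ of functions $f_b\colon\{0,1\}^L\to\mathbb Z_q^r$.

There are two kinds of variables, which index the columns.

- The *shared variables* are $w(\tau,a)$, for faces $\tau$ with $d-k<\dim\tau\le d$ and $a\in\mathbb Z_q^r$.
- The *layer variables* are $u_b(\varphi,i)$, for $b\in[B]$, $\varphi\in\Sigma_{d-k}$, and $0\le i\le d-k$.

For $\sigma\in\Sigma_d$ and a subface $\varphi\subset\sigma$ of dimension $d-k$, let $i(\sigma,\varphi)$ be the number of stars of $\varphi$ to the right of position $\max(\mathrm{st}(\sigma)\setminus\mathrm{st}(\varphi))$.

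The matrix $\bar S_f$ has one row for each $(b,\sigma)\in[B]\times\Sigma_d$, given by the linear form
$$\sum_{\substack{\tau\subseteq\sigma\\ \dim\tau>d-k}}w\big(\tau,f_b[\tau]\big)\;+\sum_{\substack{\varphi\subset\sigma\\ \dim\varphi=d-k}}u_b\big(\varphi,i(\sigma,\varphi)\big). \tag{4}$$
Let $S_f$ consist of the first $m$ rows of $\bar S_f$.

**Lemma 1.** *The matrix $S_f$ satisfies items 1 and 2 of Theorem 4 and is computable in time $\mathrm{poly}(m)$.*

*Proof.* We have $\lambda\ge2$. By (2), for $1\le j\le d$,
$$\frac{|\Sigma_{j-1}|}{|\Sigma_j|}\le\frac{2d}{L-d+1}<\frac1\lambda.$$
It follows that
$$\sum_{j=0}^d|\Sigma_j|\le2|\Sigma_d|\qquad\text{and}\qquad|\Sigma_{d-k}|\le\frac{|\Sigma_d|}{4\Delta d}. \tag{5}$$
By (3) and (5), the number of variables is at most
$$2q^r|\Sigma_d|+Bd\,|\Sigma_{d-k}|\le\frac{B|\Sigma_d|}{4\Delta}+\frac{B|\Sigma_d|}{4\Delta}\le\frac m\Delta.$$

The variables in (4) are distinct. Their number is $\sum_{j=0}^k\binom dj2^j\le(2d+1)^k$, with equality when $k=1$.

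Finally, $2^L=|\Sigma_0|\le|\Sigma_d|$, so $f$ has at most $2mr$ entries. Both $3^L$ and $q^r$ are at most $m$, so the matrix can be written down in time $\mathrm{poly}(m)$. □

## 4.2 Dense Codes in the Column Span

For a $d$-element set $Q\subseteq[L]$, *block $Q$* consists of the rows $(b,\sigma)$ with $\mathrm{st}(\sigma)=Q$. The next lemma is the key step.

**Lemma 2.** *Fix $f$, a $d$-element set $Q\subseteq[L]$, and a function $y\colon\{0,1\}^Q\to\mathbb Z_q^r$. There is an assignment $x^*$ to the variables such that, for every row $(b,\sigma)$,*
$$(\bar S_fx^*)_{b,\sigma}=\begin{cases}\displaystyle\sum_{v\in\sigma}\langle f_b(v),y(v_Q)\rangle&\text{if }\mathrm{st}(\sigma)=Q,\\[2mm] 0&\text{otherwise.}\end{cases} \tag{6}$$

*Proof.* For a face $\tau$, define $\beta(\tau)=y(\tau_Q)$ if $\mathrm{st}(\tau)\cap Q=\emptyset$, and $\beta(\tau)=0$ otherwise. Put
$$c_b(\tau)=(-1)^{\dim\tau}\langle f_b[\tau],\beta(\tau)\rangle.$$
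Define $x^*$ by
$$w(\tau,a)=(-1)^{\dim\tau}\langle a,\beta(\tau)\rangle,\qquad u_b(\varphi,i)=c_b^{\downarrow}(\varphi,i).$$
The shared variables do not depend on $b$, so this is a valid assignment.

We first show that row $(b,\sigma)$ evaluates to $\sum_{\tau\subseteq\sigma}c_b(\tau)$. The first sum in (4) gives exactly the terms with $\dim\tau>d-k$.

Now let $\tau\subseteq\sigma$ have dimension at most $d-k$. Take the $k$ leftmost positions of $\mathrm{st}(\sigma)\setminus\mathrm{st}(\tau)$, and let $\varphi$ be $\sigma$ with these positions fixed as in $\tau$. Every other position of $\mathrm{st}(\sigma)\setminus\mathrm{st}(\tau)$ is among the $i(\sigma,\varphi)$ rightmost stars of $\varphi$. Hence $c_b(\tau)$ occurs in $c_b^{\downarrow}(\varphi,i(\sigma,\varphi))$.

Conversely, suppose that $c_b(\tau)$ occurs in $c_b^{\downarrow}(\varphi',i(\sigma,\varphi'))$. Then $\mathrm{st}(\sigma)\setminus\mathrm{st}(\varphi')$ consists of the $k$ leftmost positions of $\mathrm{st}(\sigma)\setminus\mathrm{st}(\tau)$, and $\varphi'$ agrees with $\tau$ there. Thus $\varphi'=\varphi$. The second sum in (4) therefore counts each remaining subface exactly once.

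Next, we exchange the order of summation:
$$\sum_{\tau\subseteq\sigma}c_b(\tau)=\sum_{v\in\sigma}\Big\langle f_b(v),\sum_{\tau:\ v\in\tau\subseteq\sigma}(-1)^{\dim\tau}\beta(\tau)\Big\rangle.$$
A face $\tau$ with $v\in\tau\subseteq\sigma$ is determined by its star set $I$, which is an arbitrary subset of $\mathrm{st}(\sigma)$. We have $\beta(\tau)=y(v_Q)$ if $I\cap Q=\emptyset$, and $\beta(\tau)=0$ otherwise. The inner sum is therefore
$$y(v_Q)\sum_{I\subseteq\mathrm{st}(\sigma)\setminus Q}(-1)^{|I|}.$$
This equals $y(v_Q)$ if $\mathrm{st}(\sigma)\subseteq Q$, and it is zero otherwise. Since $|\mathrm{st}(\sigma)|=|Q|=d$, we obtain (6). □

## 4.3 Proof of the Meta-Theorem

*Proof of Theorem 4.* By Lemma 1, only item 3 remains. A distinguisher for $S_f$ is also one for $\bar S_f$, as it can ignore the extra rows.

List the blocks as $Q_1,\dots,Q_J$, where $J=\binom Ld\le m$. Let $\mathcal H_j$ be the distribution of $(f,\bar S_fx+e)$ after the entries in blocks $Q_1,\dots,Q_j$ are replaced by independent uniform values. Then $\mathcal H_0$ is the real distribution and $\mathcal H_J$ is uniform. For some $j$, the circuit distinguishes $\mathcal H_{j-1}$ from $\mathcal H_j$ with advantage at least $\alpha/m$. Fix this $j$, and put $Q=Q_j$.

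The reduction receives $(A,t)$ with $B2^{L-d}\le2m$ samples, which it indexes by the rows $(b,\sigma)$ of block $Q$. It appends uniform columns to $A$ until there are $r2^d$ columns. This amounts to padding the secret with zeros. It then divides each row of $A$ into pieces
$$A_{b,\sigma}(a)\in\mathbb Z_q^r,\qquad a\in\{0,1\}^Q.$$
We view the padded secret in the same way, as a function $y\colon\{0,1\}^Q\to\mathbb Z_q^r$.

Every vertex $v$ lies in exactly one face $\sigma(v)$ with star set $Q$. The reduction sets
$$f_b(v)=A_{b,\sigma(v)}(v_Q).$$
This only rearranges the entries of $A$, so $f$ is uniform. By Lemma 2, there is an $x^*$ such that $\bar S_fx^*$ equals $Ay$ on block $Q$ and is zero elsewhere. The reduction does not need to know $x^*$.

Finally, the reduction chooses a uniform $x$ and outputs $(f,\bar S_fx+g)$, where $g$ is

- uniform on blocks $Q_1,\dots,Q_{j-1}$,
- equal to $t$ on block $Q$, and
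- sampled independently from $\chi$ on each row of the later blocks.

If $t$ is uniform, the output has distribution $\mathcal H_j$. If $t=Ay+e$, the output vector is $\bar S_f(x+x^*)+g'$, where $g'$ is $g$ with $t$ replaced by $e$. Conditioned on $A$, $y$, and $g'$, the vector $x+x^*$ is uniform. The output then has distribution $\mathcal H_{j-1}$. □

## 4.4 Hardness of Sparse Parities

The *value* of a system of equations is the largest fraction of them that one assignment satisfies.

**Theorem 3.** *Suppose that $\mathrm{LPN}_\eta$ is subexponentially hard, and let $\Delta=\Delta(n)\le\log n/(\log\log n)^3$ be an efficiently computable positive integer. There is a polynomial-time samplable distribution on matrices $S\in\mathbb F_2^{\Delta n\times n}$ with $O(\log\log n)$ ones per row such that the following hold.*

1. *For uniform $x$ and $e\leftarrow\mathrm{Ber}_\eta^{\Delta n}$, the pair $(S,Sx+e)$ is indistinguishable from $(S,U_{\Delta n})$.*
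2. *For uniform $t$, the system $Sx=t$ has value at most $1/2+\Delta^{-1/2}$, except with probability $2^{-\Omega(n)}$.*
3. *Let $\epsilon>0$ be a constant. A polynomial-size circuit family that rejects every system of value at least $1-\eta-\epsilon$ accepts $(S,U_{\Delta n})$ with only negligible probability.*

*Proof.* Suppose that LPN is $2^{\kappa^c}$-hard. Then $\kappa=\lceil\log n\rceil^{\lceil2/c\rceil}$ is a secure dimension. Apply Theorem 4 with
$$q=2,\quad k=1,\quad r=1,\quad d=\lceil\log\kappa\rceil,\quad m=\Delta n.$$
We have $d=O(\log\log n)$ and $L=O(\Delta d^2)=o(\log n)$, so the required lower bound on $m$ holds for large $n$. Adding zero columns to $S_f$ gives item 1.

By Hoeffding's inequality and a union bound over assignments, item 2 fails with probability at most $2^ne^{-2n}$.

A system with right-hand side $Sx+e$ has value at least $1-\eta-\epsilon$, except with probability $2^{-\Omega(n)}$. Item 3 therefore follows from item 1. □

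# 5 LPN vs. Linear-Stretch PRGs

For a secure dimension $\kappa=\kappa(n)$, we use the parameters
$$r=\left\lfloor\tfrac12\log n\right\rfloor,\qquad d=\max\{2,\lceil\log(\kappa/r)\rceil\}. \tag{7}$$

**Theorem 1.** *For every $\eta\in(0,1/2)$, there are constants $\epsilon,C>0$ with the following property. Let $\kappa(n)$ be a secure dimension for $\eta$, and let $d$ be as in (7). Let $k=k(n)\in[d]$ be efficiently computable and satisfy*
$$C\,d^{\,1+1/k}\le\log n \tag{8}$$
*for all large $n$. Then there is a collection of PRGs from $n$ to $\lceil(1+\epsilon)n\rceil$ bits with locality at most $(2d+1)^k+C$.*

## 5.1 Sampling Noise and Recycling Randomness

The following lemma is a version of the recycling step in [AIK08] that covers every dyadic noise rate below $1/2$.

**Lemma 3.** *For every dyadic $\eta\in(0,1/2)$ and every $\gamma\in(0,1)$, there is a constant $c$ such that, for all large $m$, one can construct in polynomial time maps*
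$$E\colon\{0,1\}^s\to\{0,1\}^m,\qquad R\colon\{0,1\}^s\to\{0,1\}^t$$
*of locality at most $c$, with $s\le cm$ and $s-t\le(H(\eta)+\gamma)m$. For uniform $\xi$, the pair $(E(\xi),R(\xi))$ is within statistical distance $2^{-\Omega(m)}$ of $\mathrm{Ber}_\eta^m\times U_t$.*

*Proof.* Write $\eta=a/2^h$ with $h\ge2$, and put $\theta=\gamma/4$. Apply Fact 1 with parameter $\theta/h$ to obtain $\delta$. Let $g$ be a large constant, and put
$$\ell=\lfloor g(h-H(\eta)-2\theta)\rfloor.$$

*One chunk.* From a uniform $X\in\{0,1\}^{hg}$, produce $e(X)\in\{0,1\}^g$ by testing whether each group of $h$ bits represents an integer below $a$. Then $e(X)$ has distribution $\mathrm{Ber}_\eta^g$.

For $e\in\{0,1\}^g$, let $N_e$ be its number of preimages, and let $p_e=N_e2^{-hg}$. Number these preimages from $0$ to $N_e-1$. Let $z(X)\in\{0,1\}^\ell$ be the number of $X$ modulo $2^\ell$.

Call $X$ *good* if its number is below $2^\ell\lfloor N_{e(X)}/2^\ell\rfloor$. Conditioned on $e(X)$ and on $X$ being good, $z(X)$ is exactly uniform. At most $2^{g(H(\eta)+\theta)}$ strings $e$ satisfy $p_e\ge2^{-g(H(\eta)+\theta)}$, so
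$$\Pr[X\text{ is bad}]\le\sum_e\min\{p_e,2^{\ell-hg}\}\le\Pr\big[p_{e(X)}<2^{-g(H(\eta)+\theta)}\big]+2^{-\theta g}.$$
By the law of large numbers, this tends to zero as $g$ grows. Fix $g\ge2/\theta$ so that it is at most $\delta/2$.

*Many chunks.* Take $J=\lceil m/g\rceil$ independent chunks. Let $e$ and $z$ be the concatenations of their outputs, and put $t=\ell J$. Let $P\in\mathbb F_2^{t\times N'}$ be the matrix from Fact 1.

The input $\xi$ consists of the chunks and a further string $p\in\{0,1\}^{N'}$. Define $E(\xi)$ to be the first $m$ bits of $e$, and define
$$R(\xi)=z+Pp.$$
Both maps have constant locality, and $s=hgJ+N'=O(m)$. Since $N'\le(\theta/h)\ell J\le\theta gJ$, for large $m$ we have
$$s-t\le J\big(g(H(\eta)+2\theta)+1\big)+\theta gJ\le gJ\big(H(\eta)+\tfrac72\theta\big)\le(H(\eta)+\gamma)m.$$

By a Chernoff bound, at most $\delta J$ chunks are bad, except with probability $2^{-\Omega(m)}$. Condition on such a set of bad chunks, on their contents, and on $e$. At most $\delta t$ coordinates of $z$ are now fixed, and the other coordinates are jointly uniform.

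The rows of $P$ at the fixed coordinates are linearly independent, so $z+Pp$ is uniform on those coordinates. For every value of $p$, it is uniform on the remaining coordinates. Hence $R(\xi)$ is exactly uniform under this conditioning, which proves the claim. □

## 5.2 The Generator

*Proof of Theorem 1.* We may assume that $\eta$ is dyadic. Put $\gamma=(1-H(\eta))/3$ and $\Delta=\lceil1/\gamma\rceil$. Let $c$ be the constant of Lemma 3, and put
$$m=\lfloor n/(1+c)\rfloor,\qquad C=\max\{c,160\Delta\}.$$

We apply Theorem 4 with $q=2$. Its parameters satisfy $\lambda\le8\Delta d^{1/k}$ and $L\le24\Delta d^{1+1/k}$. By (8), we have $3^L\le n^{1/4}$. Since $2^r\le n^{1/2}$, for large $n$ we obtain
$$8\Delta\,2^r3^L\le8\Delta\,n^{3/4}\le m. \tag{9}$$

The generator has the public index $f$ and is defined by
$$G_f(x,\xi)=\big(S_fx+E(\xi),\ R(\xi)\big). \tag{10}$$
Its locality is at most $(2d+1)^k+c$. Its input length is at most $m/\Delta+s\le n$, and we copy any unused seed bits to the output. Its additive stretch is at least
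$$m-\frac m\Delta-(s-t)\ge\big(1-\gamma-H(\eta)-\gamma\big)m=\gamma m. \tag{11}$$
We can thus take $\epsilon=\gamma/(2+2c)$ and truncate the output.

By Lemma 3, $(f,G_f(x,\xi))$ is within statistical distance $2^{-\Omega(m)}$ of $(f,S_fx+e,U_t)$, where $e\leftarrow\mathrm{Ber}_\eta^m$. By Theorem 4, distinguishing the latter from $(f,U_m,U_t)$ with polynomial size and non-negligible advantage would contradict that $\kappa$ is a secure dimension. □

## 5.3 Choice of Parameters

We now verify the table in Section 1.2.

**Polynomial hardness.** Let $\kappa=\lceil n^\delta\rceil$ for a rational $0<\delta\le1/(4C)$, and let $k=\lceil\log d\rceil$. Then $d\le\delta\log n+1$ and $d^{1+1/k}\le2d$, so (8) holds. The locality is $2^{O((\log\log n)^2)}$.

**Subexponential hardness.** If LPN is $2^{\kappa^c}$-hard, let $\kappa=\lceil\log n\rceil^{\lceil2/c\rceil}$ and $k=1$. Then $d=O(\log\log n)$, so (8) holds. The locality is $O(\log\log n)$.

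**Near-exponential hardness.** Let $\kappa=\lceil\log n\rceil\lceil\log\log n\rceil^2$ and $k=1$. Then $2^{c\kappa/\log\kappa}=n^{\Omega(\log\log n)}$, so $\kappa$ is secure. Both $d$ and the locality are $O(\log\log\log n)$.

# 6 PRGs in Constant Parallel Time

In this section, we prove Theorem 2. All three choices of $\kappa$ in Section 5.3 satisfy its hypothesis.

**Theorem 2.** *Let $\kappa(n)$ be a secure dimension for $\eta$, let $d$ be as in (7), and let $C$ be the constant of Theorem 1. If $2Cd\le\log n$ for all large $n$, then there is a collection of PRGs in $\mathsf{NC}^0$ with additive stretch $\Omega(n/d)$.*

We first bound the cost of multiplying by the matrix.

**Lemma 4.** *For $q=2$ and $k=d$, the map $x\mapsto S_fx$ has a circuit of at most $4dm$ XOR gates of fan-in three. The circuit is computable from $f$ in polynomial time.*

*Proof.* Put $X_b(\tau)=w(\tau,f_b[\tau])$ for $1\le\dim\tau\le d$, and $X_b(v)=u_b(v,0)$ for vertices $v$. When $k=d$, the form (4) is
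$$\sum_{\tau\subseteq\sigma}X_b(\tau)=X_b^{\downarrow}(\sigma,d).$$

Each $X_b^{\downarrow}(\varphi,0)=X_b(\varphi)$ is an input variable. For $1\le i\le\dim\varphi\le d$, let $\varphi^0$ and $\varphi^1$ be obtained by setting the $i$-th star of $\varphi$ from the right to $0$ and to $1$. Then
$$X_b^{\downarrow}(\varphi,i)=X_b^{\downarrow}(\varphi,i-1)+X_b^{\downarrow}(\varphi^0,i-1)+X_b^{\downarrow}(\varphi^1,i-1).$$
We use one gate for each triple $(b,\varphi,i)$. By (3) and (5), there are at most $Bd\sum_{j\le d}|\Sigma_j|\le4dm$ gates. □

*Proof of Theorem 2.* Use the generator (10), with the same constants $\gamma,\Delta,c$ and with
$$k=d,\qquad m=\left\lfloor\frac n{(5+c)d}\right\rfloor.$$
Since $d^{1+1/d}\le2d$, condition (8) holds. Since $m=\Omega(n/\log n)$, inequality (9) still holds. The proof of Theorem 1 shows that $G_f$ is pseudorandom and has additive stretch at least $\gamma m$. Before padding, its input length is at most $(1+c)m$.

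Take the circuit of Lemma 4, and add a seed bit $p_g$ for every gate $g$. Define the *label* of an input wire to be its bit of $x$, and the label of a gate $g$ to be $p_g$. The new generator has three kinds of outputs.

1. For each gate $g$, it outputs $o_g$, the XOR of $p_g$ and the labels of the three inputs of $g$.
2. For each row $j\in[m]$, it outputs the XOR of $E(\xi)_j$ and the label of the gate that computes row $j$.
3. It outputs $R(\xi)$.

The locality is constant. Every gate adds one input bit and one output bit, so the additive stretch is still at least $\gamma m=\Omega(n/d)$. The input length is at most $(1+c)m+4dm\le n$, and we again copy the unused seed bits.

It remains to prove security. For fixed $f$ and $x$, the map $p\mapsto o$ is a bijection, because it is triangular in a topological order of the gates. Hence $o$ is uniform and independent of $(f,x,\xi)$.

By induction in the same order, the label of each wire equals its true value plus a linear function of $o$. This function is zero for an input wire. For a gate $g$, it is $o_g$ plus the functions of the three inputs of $g$. The output is therefore
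$$\big(o,\ S_fx+E(\xi)+\Lambda(o),\ R(\xi)\big)$$
for a linear map $\Lambda$ that is efficiently computable from $f$.

This distribution can be sampled from $(f,G_f(x,\xi))$ by choosing $o$ uniformly. The same procedure maps a uniform string to a uniform string. Any distinguisher for the new generator thus gives one for $G_f$. □

## References

[ABCM25] B. Applebaum, D. Bui, G. Couteau, and N. Melissaris. "Structured-Seed Local Pseudorandom Generators and Their Applications". APPROX/RANDOM 2025.

[ADKF70] V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradžev. "On Economical Construction of the Transitive Closure of a Directed Graph". *Soviet Mathematics Doklady* 11, 1970.

[AIK06] B. Applebaum, Y. Ishai, and E. Kushilevitz. "Cryptography in $\mathsf{NC}^0$". *SIAM Journal on Computing* 36(4), 2006.

[AIK08] B. Applebaum, Y. Ishai, and E. Kushilevitz. "On Pseudorandom Generators with Linear Stretch in $\mathsf{NC}^0$". *Computational Complexity* 17(1), 2008.

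[AK19] B. Applebaum and E. Kachlon. "Sampling Graphs without Forbidden Subgraphs and Unbalanced Expanders with Negligible Error". FOCS 2019.

[Ale03] M. Alekhnovich. "More on Average Case vs Approximation Complexity". FOCS 2003.

[App13] B. Applebaum. "Pseudorandom Generators with Long Stretch and Low Locality from Random Local One-Way Functions". *SIAM Journal on Computing* 42(5), 2013.

[App17] B. Applebaum. "Exponentially-Hard Gap-CSP and Local PRG via Local Hardcore Functions". FOCS 2017.

[AV26] J. Alman and V. Vassilevska Williams. "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs". Preprint, 2026. Cited from memory, for attribution only.

[BBTV25] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. "Near-Optimal Time-Sparsity Trade-Offs for Solving Noisy Linear Equations". STOC 2025.

[BFKL94] A. Blum, M. Furst, M. Kearns, and R. Lipton. "Cryptographic Primitives Based on Hard Learning Problems". CRYPTO 1993.

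[BIR26] M. Brehm, Y. Ishai, and N. Resch. "Fast Bounded-Independence Functions and Their Duals". arXiv:2606.07009, 2026.

[BKW03] A. Blum, A. Kalai, and H. Wasserman. "Noise-Tolerant Learning, the Parity Problem, and the Statistical Query Model". *Journal of the ACM* 50(4), 2003.

[BLRS26] J. Błasiok, P. Lou, A. Rosen, and M. Sudan. "Expanders Meet Reed-Muller: Easy Instances of Noisy $k$-XOR". arXiv:2604.04188, 2026.

[Cop82] D. Coppersmith. "Rapid Multiplication of Rectangular Matrices". *SIAM Journal on Computing* 11(3), 1982.

[DI14] E. Druk and Y. Ishai. "Linear-Time Encodable Codes Meeting the Gilbert-Varshamov Bound and Their Cryptographic Applications". ITCS 2014.

[Fei02] U. Feige. "Relations between Average Case Complexity and Approximation Complexity". STOC 2002.

[Gol11] O. Goldreich. "Candidate One-Way Functions Based on Expander Graphs". In *Studies in Complexity and Cryptography*, Springer, 2011.

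[HN22] S. Hirahara and M. Nanashima. "Learning versus Pseudorandom Generators in Constant Parallel Time". ECCC TR22-164, 2022; ITCS 2023.

[IKOS08] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. "Cryptography with Constant Computational Overhead". STOC 2008.

[Reg09] O. Regev. "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography". *Journal of the ACM* 56(6), 2009.

[Sch81] A. Schönhage. "Partial and Total Matrix Multiplication". *SIAM Journal on Computing* 10(3), 1981.

[SS96] M. Sipser and D. Spielman. "Expander Codes". *IEEE Transactions on Information Theory* 42(6), 1996.

[Yat37] F. Yates. *The Design and Analysis of Factorial Experiments*. Imperial Bureau of Soil Science, 1937.
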